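# A degree threshold for restarted GMRES in the SimRank diagonal estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long the restarts of GMRES must be on the linear system for the SimRank diagonal. We assume exact arithmetic, exact matrix-by-vector products and a zero initial guess. Let $c$ be the decay factor and let $\Delta$ bound the out-degrees of an $n$-vertex graph. If $c^2\Delta<1$, every restart length above a constant gives convergence. If $c^2\Delta>1$, we construct graphs on which GMRES stalls forever for every restart length between a constant and a constant multiple of $\log n$, and a SimRank score stays wrong by a constant. For the usual value $c=0.6$ this happens at out-degree three. Without a degree bound, the restart length beyond which convergence is guaranteed is $(\frac12+o(1))\log_{1/c}n$. We also find the sharp condition number of the system and the best convergence factor of Krylov methods, both in the maximum norm.

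**Keywords:** SimRank, Lyapunov equation, restarted GMRES, stagnation, lower bound

## 1. Introduction

This paper shows the limits of GMRES as a tool for computing SimRank [2], a measure of similarity between the vertices of a graph.

The SimRank matrix solves a discrete Lyapunov equation with an unknown diagonal right-hand side, and this diagonal solves an $n\times n$ system $Fd=\mathbf 1$ [3]. The IDE-SimRank method of Oseledets, Ovchinnikov and Katrutsa [1] applies restarted GMRES [6] to this system. Its $\mathcal O(n)$ complexity is inferred from a bound on the condition number of $F$, and it requires the number of GMRES steps to be independent of $n$.

We show that this requirement can fail on graphs of bounded degree, even with exact products. The deciding quantity is $c^2\Delta$. If it is below one, a constant restart length guarantees convergence. If it is above one, GMRES started from zero can fail to converge for restart lengths of order $\log n$, and without restarts it can still have a constant error after that many steps. The order $\log n$ is optimal, and our leading constant tends to the optimal one as $\Delta$ grows.

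The linear system itself is not the obstacle. A Richardson iteration solves it to a given entrywise accuracy in a number of steps independent of $n$, and we prove that no Krylov method has a better worst-case convergence factor.

## 2. Problem Statement

Let $G$ be a directed graph with $n$ vertices, where loops are allowed. Let $I(v)$ be the set of in-neighbours of $v$, and fix $c\in(0,1)$. Put $Q_{vu}=1/|I(v)|$ for $u\in I(v)$ and $Q_{vu}=0$ otherwise. The SimRank matrix $S=(s(u,v))$ has unit diagonal and agrees with $cQSQ^\top$ off the diagonal. The matrix $W$ of [1] is $\sqrt c\,Q^\top$.

For a vector $x$, let $S(x)$ solve the Lyapunov equation
$$S(x)=cQS(x)Q^\top+\operatorname{diag}(x).\tag{1}$$
The diagonal of $S(x)$ is $Fx$, where
$$F=\sum_{k\ge0}c^k\,Q^k\circ Q^k$$
and $\circ$ is the entrywise product. Thus $S=S(d)$, where $Fd=\mathbf 1$.

GMRES($m$) starts from $x_0=0$. Denote by $x_t$ its iterate after $t$ cycles, and let $r_t=\mathbf 1-Fx_t$. A cycle subtracts from $r_t$ its orthogonal projection onto $\operatorname{span}\{Fr_t,\dots,F^mr_t\}$. All operations are exact, so this is the process that the inexact GMRES of [1] approximates.

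Let $m^*(n,\Delta)$ be the least $m_0$ such that GMRES($m$) converges for all $m\ge m_0$ on all graphs with at most $n$ vertices and out-degrees at most $\Delta$. Our problem is to estimate $m^*(n,\Delta)$.

## 3. Convergence estimates

### 3.1 Sharp condition number of $F$

**Theorem 1.** *For every graph, $F=(I-cH)^{-1}$, where $H$ is nonnegative and has row sums at most one. Hence*
$$\kappa_\infty(F)\le\frac{1+c}{1-c},$$
*and this bound is attained. For every $n\ge2$ there is a graph with $\kappa_1(F)\ge c^2(n-1)^2$ and $\kappa_2(F)\ge c^2(n-1)$.*

*Proof.* We use the first-meeting decomposition, as in [4] and [5, Lemma 4]. Start two independent walks with transition matrix $Q$ from $u$. The probability that both are at $v$ at time $k$ is the $(u,v)$ entry of $F_k=Q^k\circ Q^k$. Let $(M_k)_{uv}$ be the probability that, in addition, this is their first meeting after time zero. Then $F_k=\sum_{l=1}^kM_lF_{k-l}$ for $k\ge1$. So $F=I+MF$ with $M=\sum_{k\ge1}c^kM_k$, and $H=M/c$ has the stated properties.

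If there is at most one walk of each length between any two vertices, then $F_k=(Q\circ Q)^k$, and therefore
$$H=Q\circ Q.\tag{2}$$
The directed 2-cycle now gives equality in the bound. If $I(v)=\{1\}$ for all $v$, then the first columns of $F$ and of $F^{-1}$ each have $n-1$ entries of modulus at least $c$. This gives the last assertion. ∎

Theorem 1 of [1] states the bound $2(1+c)/(1-c)^2$ for $\kappa_1(F)$. Its proof takes the norm of $W^\top\otimes W^\top$ to be $c$, which is correct for the $\infty$-norm. The last example shows that the theorem has to be read in that norm.

### 3.2 Best convergence factor

For a real power series $f=\sum f_jz^j$ put $\|f\|=\sum|f_j|$. This norm is submultiplicative, and $\|f(H)\|_\infty\le\|f\|$. Define
$$w=\frac1{1-cz},\qquad b=\frac{z-c}{1-cz},\qquad \lambda_k=1+2k\,\frac{1+c}{1-c}.$$
Then $w(H)=F$ and $1-(1-c^2)w=-cb$. On the unit circle $|b|=1$ and $|b'|\le(1+c)/(1-c)$. The Cauchy–Schwarz inequality gives $\|f\|\le|f_0|+2(\sum j^2f_j^2)^{1/2}$, so by Parseval's identity
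$$\|b^k\|\le\lambda_k,\qquad \|(I-(1-c^2)F)^k\|_\infty\le\lambda_kc^k.\tag{3}$$
The polynomial used here is the classical optimal one for a disc [11].

Say that a sequence has *order $k$* if its $j$-th term is $c^j$ times a polynomial in $j$ of degree less than $k$. The coefficient sequences of $w,\dots,w^k$ have order $k$. Let $E$ be the left shift of sequences. Then $(E-c)^k$, and hence $b(E)^k$, annihilates all sequences of order $k$.

**Theorem 2.** *On every graph, $k$ steps of the iteration $x\leftarrow x+(1-c^2)(\mathbf 1-Fx)$ from zero give $\|x-d\|_\infty\le\lambda_kc^k$. For every $k\ge1$ there is a directed path on which every $x\in\operatorname{span}\{\mathbf 1,F\mathbf 1,\dots,F^{k-1}\mathbf 1\}$ satisfies $\|x-d\|_\infty\ge c^k/(2\lambda_k)$.*

*Proof.* The first assertion follows from (3), since $d=(I-cH)\mathbf 1$ has entries in $[1-c,1]$.

For the second, write $d-x=g(H)\mathbf 1$, where $g=1-cz-\psi(w)$ and $\deg\psi<k$. The sequence $(g_j)_{j\ge1}$ is $(-c,0,0,\dots)$ plus a sequence of order $k-1$. Applying $b(E)^{k-1}$ and reading the first entry gives
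$$c^k\le\lambda_k\sup_{j\ge1}|g_j|.$$
These sequences lie in a fixed finite-dimensional space of sequences tending to zero. So there is an $n$ such that each of them attains its supremum at some $j<n$. On the path $v_0\to\dots\to v_{n-1}$ the error at $v_j$ is $g_0+\dots+g_j$. Hence $|g_j|\le2\|x-d\|_\infty$ for $j<n$. ∎

By (3), an entrywise error $\theta$ in every product adds at most $\theta\sum_j\lambda_jc^j=\mathcal O(\theta)$ to the error of this iteration.

### 3.3 Sufficient restart lengths

**Theorem 3.** *A cycle of GMRES($m$) multiplies the 2-norm of the residual by at most*

1. *$\sqrt n\,\lambda_mc^m$ on every graph;*
2. *$2\sigma^{m/2}/(1-\sigma)^2$ if the out-degrees are at most $\Delta$ and $\sigma=c\sqrt\Delta<1$;*
3. *$\Delta c^m$ on an undirected graph with degrees between $1$ and $\Delta$.*

*Proof.* It suffices to bound $\|p(F)\|_2$ for one polynomial $p$ of degree $m$ with $p(0)=1$. Part 1 follows from (3) and $\|X\|_2\le\sqrt n\|X\|_\infty$.

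For part 2, note that $\|Q\|_2^2\le\|Q\|_1\|Q\|_\infty\le\Delta$. The $j$-th meeting of the two walks occurs no earlier than time $j$. So, entrywise,
$$0\le M^j\le\sum_{k\ge j}c^kF_k\le\sum_{k\ge j}c^kQ^k,$$
and $\|M^j\|_2\le\sigma^j/(1-\sigma)$. We have $I-(1-\sigma)F=\phi(M)$ for $\phi(\zeta)=(\sigma-\zeta)/(1-\zeta)$. Since $|\phi|=\sqrt\sigma$ on the circle $|\zeta|=\sqrt\sigma$, the $j$-th Taylor coefficient of $\phi^m$ has modulus at most $\sigma^{(m-j)/2}$. Therefore
$$\|\phi(M)^m\|_2\le\frac{\sigma^{m/2}}{(1-\sigma)(1-\sqrt\sigma)}\le\frac{2\sigma^{m/2}}{(1-\sigma)^2}.$$

For part 3, let $\Lambda$ be the diagonal matrix of degrees. Each $\Lambda Q^k$ is symmetric, so $\Lambda^2F$ and $\Lambda H\Lambda^{-1}$ are symmetric. The eigenvalues of $H$ thus lie in $[-1,1]$, where $|b|\le1$. Hence $\|(cb(H))^m\|_2\le\kappa_2(\Lambda)c^m\le\Delta c^m$. ∎

## 4. Graphs on which GMRES stalls

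In this section we prove the main result. For an integer $\Delta$ with $c^2\Delta>1$ define
$$\gamma(c,\Delta)=\sup_{\Delta^{-1/2}<\rho<c}\ \frac{\ln(\rho\sqrt\Delta)}{\ln\Delta\cdot\ln\beta},\qquad \beta=\beta(\rho)=\frac{1-c\rho}{c-\rho}.$$
This number is positive. It is at most $1/(2\ln(1/c))$, because $\beta>1/c$. Taking a small fixed $\rho$ shows that it tends to this value as $\Delta\to\infty$.

**Theorem 4.** *Let $c^2\Delta>1$ and $0<\gamma<\gamma(c,\Delta)$. There are an integer $L$ and a number $\varepsilon_0>0$ with the following property. For every sufficiently large $m$ there is an acyclic graph with at most $e^{m/\gamma}$ vertices, in-degrees at most $2$ and out-degrees at most $\Delta$, containing vertices $a\ne a'$, on which the iterates of GMRES($k$) satisfy*
$$|S(x_t)_{aa'}-s(a,a')|\ge\varepsilon_0,\qquad\|r_t\|_2\ge\varepsilon_0$$
*for all $L\le k\le m$ and all $t\ge1$. If $c>1/2$, one can take $\varepsilon_0=1$.*

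The case $t=1$ covers steps $L,\dots,m$ of GMRES without restarts.

The graph will be built so that the first cycle removes almost all of the residual outside a small set of vertices. Any later correction that noticeably changes the residual on this set creates a much larger residual outside it. The proof has three components:

1. An inequality that bounds a sequence of order $m$ by its tail.
2. Families of paths that cancel one chosen polynomial and let the graph read the tail of any other.
3. A contraction argument showing that the corrections of all later cycles have a small sum.

We first fix the parameters. By the definition of $\gamma(c,\Delta)$ there are $\rho\in(\Delta^{-1/2},c)$ and $\mu>0$ with $\beta<(\rho\sqrt\Delta)^\mu$ and $\mu\ln\Delta<1/\gamma$. Every large enough $L$ then satisfies
$$2^{14\mu/L}\beta<(\rho\sqrt\Delta)^\mu,\qquad \mu\ln(2^{1/L}\Delta)<1/\gamma.\tag{4}$$
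Fix such an $L$. From now on $m$ is large, and implied constants depend only on $c,\Delta,\rho,\mu,L$. Put $J=\lceil\mu m/L\rceil$ and $h=LJ$. Let $T$ be the power of two with $m^2\le T<2m^2$.

### 4.1 Estimation of a sequence by its tail

**Lemma 1.** *If $(g_j)_{j\ge0}$ has order $m$, then*
$$\sum_{j\ge0}|g_j|\le m^{\mathcal O(1)}\beta^m\rho^{-h}\sum_{j>h}|g_j|.$$

*Proof.* Let $U$ be the Taylor polynomial of degree $h$ of $b^{-m}$ at zero. On $|z|=\rho$ we have $|b|\ge1/\beta$, so Cauchy's estimate gives $\|U\|\le(h+1)\beta^m\rho^{-h}$. Write $1-b^mU=z^{h+1}V$. Then $\|V\|\le1+\lambda_m\|U\|$. Since $b(E)^mg=0$, we have $g=V(E)E^{h+1}g$, and $E$ has norm one on $\ell_1$. ∎

### 4.2 Choice of the path lengths

We identify a sequence with its generating function. Put $\alpha^\circ_l=2^{-\lceil l/L\rceil}$ for $l\ge0$.

**Lemma 2.** *For $i=0,\dots,T/2$ there are nonincreasing sequences $\alpha^{(i)}$ of multiples of $T^{-5}$, with $\alpha^{(i)}_0=1$ and $\alpha^{(i)}_l=0$ for $l>T$, such that*
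$$\alpha^{(i)}-\alpha^\circ=(z-c)^LB^{(i)}+R^{(i)}.\tag{5}$$
*Here $R^{(i)}$ is a polynomial of degree less than $L$. Its coefficients and $B^{(i)}_0$ are $\mathcal O(c^{T/2})$. Uniformly in $i$ and $j\ge1$,*
$$B^{(i)}_j=\mathcal O(1),\qquad B^{(i)}_j-B^{(0)}_j=T^{-3}[i=j]+\mathcal O(T^{-5}).\tag{6}$$

*Proof.* We use the following fact twice. The $j$-th coefficient of $(X(z)-X(c))/(z-c)$ is $\sum_{l>j}c^{l-j-1}X_l$. Hence division by $z-c$ with remainder multiplies the supremum of the moduli of the coefficients by at most $1/(1-c)$.

*A strictly decreasing sequence.* A sequence $\alpha$ with $\alpha_0=1$ is determined by its drops $p_l=\alpha_l-\alpha_{l+1}$, through $(1-z)\alpha=1-zp$. The drops of $\alpha^\circ$ are $p^\circ_l=2^{-l/L-1}$ if $L\mid l$, and zero otherwise. Let $\tilde p_l=p^\circ_l+T^{-2}$ for $l\le T$ and $\tilde p_l=0$ for $l>T$. Then $\|\tilde p-p^\circ\|=\mathcal O(1/T)$.

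Choose a polynomial $Y$ of degree at most $L$ so that $p^*=\tilde p+Y(z^L)$ has $p^*(1)=1$ and $p^*-p^\circ$ vanishes to order at least $L$ at $c$. This is Hermite interpolation at the distinct points $1$ and $c^L$. So $Y$ exists, and its coefficients are $\mathcal O(1/T)$. The correction affects only $l=0,L,\dots,L^2$, where $p^\circ_l\ge2^{-L-1}$. Thus $p^*_l\ge T^{-2}$ for $0\le l\le T$.

The sequence $\alpha^*$ with drops $p^*$ vanishes for $l>T$. Moreover $\alpha^*-\alpha^\circ=(z-c)^LB$, where $B$ has coefficients $\mathcal O(1)$.

*Rounding.* We round with error feedback, as in noise-shaping quantization. Fix $i$ and let $\xi=\sum_{j=1}^T\xi_jz^j$. The coefficient of $z^j$ in $\alpha^*+(z-c)^L\xi$ is $(-c)^L\xi_j$ plus a quantity determined by $\xi_1,\dots,\xi_{j-1}$. For $j=1,\dots,T$ in turn, choose $\xi_j$ within $c^{-L}T^{-5}$ of $T^{-3}[i=j]$ so that this coefficient is a multiple of $T^{-5}$.

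Let $P$ be the part of $(z-c)^L\xi$ of degree above $T$, and put
$$\alpha^{(i)}=\alpha^*+(z-c)^L\xi-P.$$
Only the terms with $1\le l\le T$ have changed, each by $\mathcal O(T^{-3})$. So the sequence is still nonincreasing.

The polynomial $P$ has terms only in degrees $T+1,\dots,T+L$. Its coefficients are $\mathcal O(T^{-5})$, because $i\le T/2$. Divide with remainder: $P=(z-c)^L\widehat P-R^{(i)}$. The coefficients of $\widehat P$ are $\mathcal O(T^{-5})$. The remainder is a Taylor polynomial of $P$ at $c$, so its coefficients are $\mathcal O(T^Lc^T)$.

Now $B^{(i)}=B+\xi-\widehat P$ satisfies (5) and (6). Setting $z=0$ in (5) gives the bound on $B^{(i)}_0$. ∎

### 4.3 Construction of the graph

For each $i=0,\dots,T/2$ the graph contains a separate *block* with layers $e=0,\dots,h$. Layer $e$ consists of the pairs of words
$$(X,Y),\qquad X\in\{0,1\}^{J-\lfloor e/L\rfloor},\quad Y\in\{1,\dots,\Delta\}^e.$$
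Let $Y^-$ be $Y$ without its last letter. For $e\ge1$ the in-neighbours of $(X,Y)$ lie in layer $e-1$:

- if $L\nmid e$, the only in-neighbour is $(X,Y^-)$;
- if $L\mid e$, the in-neighbours are $(X0,Y^-)$ and $(X1,Y^-)$.

Each vertex $X$ of layer $0$ is the last vertex of its own directed path. The length of this path depends only on the last $5\log_2T$ bits of $X$. We assign lengths in $\{0,\dots,T\}$ to these $T^5$ suffixes so that a fraction $\alpha^{(i)}_l$ of them have length at least $l$.

Finally we add a *test component*. It is a directed path of length $T$ ending in a vertex $o$, together with vertices $a,a'$ such that $I(a)=I(a')=\{o\}$.

The graph is acyclic and has the required degrees. The ancestors of each vertex form a tree, so (2) holds. Layer $e$ of a block has between $\Delta^e$ and $2^J\Delta^e$ vertices. By (4),
$$n\le m^{\mathcal O(1)}2^J\Delta^h\le e^{m/\gamma}.$$

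Put $e_0=5L\log_2T$. Call the vertices in layers $e\ge e_0$ *outer* and all other vertices *inner*. There are at most $m^{\mathcal O(1)}2^J$ inner vertices.

The periodic pattern of in-degrees is described by the $L\times L$ matrix $C$, indexed modulo $L$, with
$$(Cy)_e=\tfrac12y_{e-1}\ \text{ if } L\mid e,\qquad (Cy)_e=y_{e-1}\ \text{ otherwise}.$$
We have $C^L=\frac12I$. The vector $\mathbf 1-C\mathbf 1$ is half a coordinate vector, and its images under powers of $C$ span $\mathbb R^L$. Hence $\mathbf 1,C\mathbf 1,\dots,C^{L-1}\mathbf 1$ is a basis.

Let $v$ be an outer vertex in layer $e$ of block $i$. The suffixes of its ancestors in layer $0$ are equidistributed. By (2), we have $(H^j\mathbf 1)_v=(C^j\mathbf 1)_e$ for $j\le e$, and for $l\ge0$
$$(H^{e+l}\mathbf 1)_v=2^{-\lfloor e/L\rfloor}\alpha^{(i)}_l,\qquad (C^{e+l}\mathbf 1)_e=2^{-\lfloor e/L\rfloor}\alpha^\circ_l.$$

For a series $f$ with $\|f\|<\infty$ write $r[f]=f(H)\mathbf 1$. Its entry at $v$ depends only on $i$ and $e$, and equals
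$$r[f]_{i,e}=(f(C)\mathbf 1)_e+2^{-\lfloor e/L\rfloor}\sum_{l\ge0}f_{e+l}\,(\alpha^{(i)}_l-\alpha^\circ_l).$$
Put $g=(1-cz)^Lf$. The norms $\|g\|$ and $\|f\|$ are within constant factors of each other. Pairing $(f_{e+l})_{l\ge0}$ with the coefficients of $z^j(z-c)^L$ gives $g_{e+L+j}$. So (5) yields
$$r[f]_{i,e}=(f(C)\mathbf 1)_e+2^{-\lfloor e/L\rfloor}\sum_{j\ge1}B^{(i)}_jg_{e+L+j}+\mathcal O(c^{T/2}\|g\|).\tag{7}$$

### 4.4 Estimation of the residuals

Define
$$\omega_j=\Delta^{\min(j,h)/2},\qquad\|q\|_\omega=\sum_j\omega_j|q_j|,$$
$$N(f)=\|(1-cz)^Lf\|_\omega+\Delta^{h/2}\|f(C)\mathbf 1\|_\infty.$$
Since $\omega_{i+j}\le\omega_i\omega_j$ and $\|C\|_\infty\le1$,
$$N(qf)\le\|q\|_\omega N(f).\tag{8}$$

Let $\mathcal Q_k=\operatorname{span}\{w,\dots,w^k\}$. GMRES will stall near the vector $\bar r=r[\pi]$, where
$$\pi=(-c)^L\bigl(z^L-\tfrac12\bigr)w^L=(1-w)^L-\tfrac12(-cw)^L\in1+\mathcal Q_L.$$

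**Lemma 3.** *There is $K$ with $1\le K\le m^{\mathcal O(1)}2^J$ such that the following hold with $\eta=K\beta^m(\rho\sqrt\Delta)^{-h}$.*

*(a) $\|r[f]\|_2\le KN(f)$ whenever $\|f\|<\infty$.*

*(b) $\|\bar r\|_1\le K$ and $N(\pi)\le K$.*

*(c) $\|q\|_\omega\le KN(\pi q)$ and $\|q\|\le K\|\pi q\|$ whenever $\|q\|<\infty$.*

*(d) $N(f)\le K\|r[f]\|_2$ and $\|f\|\le\eta\|r[f]\|_2$ for $f\in\mathcal Q_{m+L}$.*

*Proof.* Write $g=(1-cz)^Lf$ and $\tau_e=\sum_{j>e+L}|g_j|$.

(a) For $e\le h$ we have $\tau_e\le\Delta^{-e/2}N(f)$, and $c^{T/2}\le\Delta^{-h/2}$ for large $m$. By (7), the entries in an outer layer $e$ are $\mathcal O(\Delta^{-e/2}N(f))$. So each of the $m^{\mathcal O(1)}$ outer layers contributes $\mathcal O(2^JN(f)^2)$ to $\|r[f]\|_2^2$. Each inner entry has modulus at most $\|f\|=\mathcal O(N(f))$.

(b) For $f=\pi$ the series $g$ is a fixed polynomial of degree $L$, and $\pi(C)=0$. So $N(\pi)=\mathcal O(1)$. By (7) the outer entries of $\bar r$ are $\mathcal O(c^{T/2})$, and there are $e^{\mathcal O(m)}$ of them. The inner entries are $\mathcal O(1)$.

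(c) Multiplication by $z^L$ decreases neither $\|\cdot\|$ nor $\|\cdot\|_\omega$. So in both norms $(z^L-\frac12)q$ is at least half as large as $q$. It remains to use $(1-cz)^L\pi q=(-c)^L(z^L-\frac12)q$.

(d) Put $\nu=\|r[f]\|_2$. Call a quantity *negligible* if its modulus is at most $e^{-\Omega(m^2)}\|g\|$. Multiplication by $e^{\mathcal O(m)}$ preserves this property.

The series $g$ lies in $\operatorname{span}\{w^{1-L},\dots,w^m\}$. Thus $(g_j)_{j\ge L}$ has order $m$. Also $(1-cz)^mg$ is a polynomial of degree less than $m+L$ and norm at most $2^m\|g\|$. Cauchy's estimate on $|z|=c^{-1/2}$ gives $|g_j|\le e^{\mathcal O(m)}c^{j/2}\|g\|$. Hence $\sum_{j>T/2}|g_j|$ is negligible.

Let $e_0\le e\le h$. The value $r[f]_{i,e}$ occurs at least $\Delta^e$ times in $r[f]$, so its modulus is at most $\Delta^{-e/2}\nu$. Subtract (7) for block $0$ from (7) for block $i\ge1$ and use (6):
$$T^{-3}|g_{e+L+i}|\le2^{J+1}\Delta^{-e/2}\nu+\mathcal O(T^{-5})\tau_e+\text{negligible}.$$
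Sum over $i=1,\dots,T/2$. The left side becomes $T^{-3}\tau_e$ up to a negligible term, and it absorbs the resulting $\mathcal O(T^{-4})\tau_e$. We obtain
$$\tau_e\le m^{\mathcal O(1)}2^J\Delta^{-e/2}\nu+\text{negligible}.\tag{9}$$
Then (7), applied to the last $L$ layers of block $0$, gives
$$\|f(C)\mathbf 1\|_\infty\le m^{\mathcal O(1)}2^J\Delta^{-h/2}\nu+\text{negligible}.\tag{10}$$

By Lemma 1, $\sum_{j\ge L}|g_j|\le m^{\mathcal O(1)}\beta^m\rho^{-h}\tau_h$. To bound the first $L$ coefficients, use $g(C)\mathbf 1=(I-cC)^Lf(C)\mathbf 1$ and the basis $\mathbf 1,\dots,C^{L-1}\mathbf 1$:
$$\sum_{j<L}|g_j|=\mathcal O\Bigl(\|f(C)\mathbf 1\|_\infty+\sum_{j\ge L}|g_j|\Bigr).$$
Combining these bounds with (9) and (10), and moving the negligible terms to the left, we get
$$\|g\|\le m^{\mathcal O(1)}2^J\beta^m(\rho\sqrt\Delta)^{-h}\nu.$$
This proves the second inequality of (d). By (4) it also gives $\|g\|\le\nu$.

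For the first inequality, split $\|g\|_\omega$ by the index $j$. The indices $j\le e_0+L$ have weights $m^{\mathcal O(1)}$, so they contribute at most $m^{\mathcal O(1)}\nu$. The index $j=e+L+1$ with $e_0\le e<h$ contributes $\mathcal O(\Delta^{e/2}\tau_e)$. The remaining indices contribute $\Delta^{h/2}\tau_h$. Now (9) and (10) give $N(f)\le m^{\mathcal O(1)}2^J\nu$. ∎

### 4.5 Putting the estimates together

*Proof of Theorem 4.* By (4), $K^{13}\eta\to0$ as $m\to\infty$. We may therefore assume
$$500K^{13}\eta\le1.$$
Fix $k$ with $L\le k\le m$. Write $r_1=r[\pi+\varphi_1]$ with $\varphi_1\in\mathcal Q_k$, which is possible because $\pi\in1+\mathcal Q_k$. For $t\ge1$ write
$$r_{t+1}=r_t-q_t(H)r_t,\qquad q_t\in\mathcal Q_k,\qquad\delta_t=\|q_t(H)r_t\|_2.$$
Then $r_t=r[\pi+\varphi_t]$, where $\varphi_{t+1}=\varphi_t-q_t(\pi+\varphi_t)$. Since the correction is an orthogonal projection, $\delta_t^2=\langle r_t,q_t(H)r_t\rangle$.

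*The first cycle.* The vector $\bar r$ is an admissible residual of this cycle. Hence for all $t\ge1$
$$\|r_t\|_\infty\le\|r_t\|_2\le\|\bar r\|_2\le K.$$
Since $r_1\perp r[\varphi_1]$, Lemma 3(b, d) gives
$$\|r[\varphi_1]\|_2^2=-\langle\bar r,r[\varphi_1]\rangle\le K\|\varphi_1\|\le K\eta\|r[\varphi_1]\|_2.$$
Thus $\|r[\varphi_1]\|_2\le K\eta$ and $N(\varphi_1)\le K^2\eta$.

*The size of a correction.* For $q\in\mathcal Q_k$ we have $\pi q\in\mathcal Q_{m+L}$. By Lemma 3(c, d),
$$\|q\|_\omega\le K^2\|q(H)\bar r\|_2,\qquad\|q\|\le K\eta\|q(H)\bar r\|_2.$$
Suppose that $N(\varphi_t)\le25K^6\eta$. By Lemma 3(a) and (8),
$$\|q(H)(r_t-\bar r)\|_2\le K\|q\|_\omega N(\varphi_t)\le\tfrac12\|q(H)\bar r\|_2.$$
So $\|q(H)\bar r\|_2\le2\|q(H)r_t\|_2$. In particular
$$\|q_t\|_\omega\le2K^2\delta_t,\qquad\|q_t\|\le2K\eta\,\delta_t.\tag{11}$$

*All later cycles.* We prove by induction that
$$N(\varphi_t)\le25K^6\eta,\qquad\delta_t\le3K^3\eta\,2^{1-t}.\tag{12}$$
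For $t=1$ the first bound is already known, and (11) gives
$$\delta_1^2\le\|\bar r\|_1\|q_1\|\,\|r_1\|_\infty+\|r[\varphi_1]\|_2\,\delta_1\le3K^3\eta\,\delta_1.$$

Assume (12) up to $t$. For $j\le t$ we have $N(\pi+\varphi_j)\le2K$, so (8) and (11) give $N(\varphi_{j+1}-\varphi_j)\le4K^3\delta_j$. Summing,
$$N(\varphi_{t+1})\le K^2\eta+24K^6\eta\le25K^6\eta.$$
Hence (11) also holds for $t+1$.

The residual $r_{t+1}$ is orthogonal to $q_{t+1}(H)r_t$, because that vector belongs to the space of corrections of $r_t$. With $y=q_{t+1}(H)q_t(H)r_t$ this gives
$$\delta_{t+1}^2=\langle r_{t+1},q_{t+1}(H)r_{t+1}\rangle=-\langle\bar r,y\rangle-\langle r[\varphi_{t+1}],y\rangle.$$
By (11), (8) and Lemma 3(a),
$$\|y\|_\infty\le4K^3\eta^2\delta_t\delta_{t+1},\qquad\|y\|_2\le8K^6\delta_t\delta_{t+1},\qquad\|r[\varphi_{t+1}]\|_2\le25K^7\eta.$$
Therefore
$$\delta_{t+1}^2\le(4K^4\eta^2+200K^{13}\eta)\,\delta_t\delta_{t+1}\le\tfrac12\delta_t\delta_{t+1},$$
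which proves (12). Consequently
$$\sup_{t\ge1}\|r_t-\bar r\|_2\le25K^7\eta\to0\qquad(m\to\infty).$$

*The wrong score.* In the test component,
$$\bar r_o=\sum_{j\le T}\pi_j\ \longrightarrow\ \pi(1)=\frac12\Bigl(\frac{-c}{1-c}\Bigr)^L.$$
By (1), $S(x_t)_{aa'}=c(Fx_t)_o=c-c\,(r_t)_o$, while $s(a,a')=c$. So for large $m$ both inequalities of the theorem hold with
$$\varepsilon_0=\frac c3\Bigl(\frac c{1-c}\Bigr)^L.$$
If $c>1/2$, a large enough $L$ in (4) makes this at least one. ∎

**Corollary.** *If $c^2\Delta<1$, then $m^*(n,\Delta)$ is bounded in $n$. If $c^2\Delta>1$, then*
$$\gamma(c,\Delta)\le\liminf_{n\to\infty}\frac{m^*(n,\Delta)}{\ln n}\le\limsup_{n\to\infty}\frac{m^*(n,\Delta)}{\ln n}\le\frac1{2\ln(1/c)}.$$
*Without a degree bound, $m^*(n,\infty)=(\frac12+o(1))\log_{1/c}n$.*

*Proof.* The upper bounds follow from Theorem 3. For the lower bound apply Theorem 4 with $m=\lfloor\gamma\ln n\rfloor$. For the last assertion let $\Delta\to\infty$. ∎

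**Remark 1 (short restarts).** For any $\gamma<1/(2\ln(1/c))$ and all large enough $\Delta$ one can take $L=1$, with $\varepsilon_0=c^2/(3(1-c))$. Indeed, choose $\gamma'>\gamma$ and $\rho$ with $\ln\beta<1/(2\gamma')$, and put $\mu=1/(\gamma'\ln(2\Delta))$. Then (4) holds with $L=1$ for large $\Delta$. In this case one graph of bounded degree defeats all restart lengths $1,\dots,m$.

**Remark 2 (stochastic $Q$).** Our graphs have vertices without in-neighbours. The definition of SimRank allows this, but the column normalization in [1] does not. Such vertices can be removed at the price of loops and a larger constant in-degree. Put a loop on the first vertex of the test path. Give the first vertex of every other path $1/\vartheta$ new in-neighbours, each having only itself as an in-neighbour. This replaces $\alpha^{(i)}_l$ by $\vartheta+(1-\vartheta)\alpha^{(i)}_l$. Accordingly, in the proof of Lemma 2 require $p^*(1)=1-\vartheta$ and round to $\vartheta+(1-\vartheta)T^{-5}\mathbb Z$. The interpolation correction becomes $\mathcal O(\vartheta+1/T)$, so the drops remain at least $T^{-2}$ if $\vartheta$ is a small enough constant. The rest of the proof is unchanged.

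## 5. Comparison with existing results

Table 1 compares our statements with those of [1].

**Table 1.** Estimates for the system $Fd=\mathbf 1$.

| Quantity | [1] | This paper |
|---|---|---|
| Condition number | $2(1+c)/(1-c)^2$, stated for $\kappa_1$ | $\kappa_\infty\le(1+c)/(1-c)$, sharp; $\kappa_1,\kappa_2$ unbounded |
| Best Krylov factor in the maximum norm | not given | $c$ |
| $m^*$ for $c^2\Delta<1$ | not given | $\mathcal O(1)$ |
| $m^*$ for $c^2\Delta>1$ | not given | $\Theta(\log n)$ |
| $m^*$ without a degree bound | not given | $(\frac12+o(1))\log_{1/c}n$ |

Maehara, Kusumoto and Kawarabayashi [3] solve the same system by the Gauss–Seidel method, with a convergence guarantee under diagonal dominance. Tian and Xiao [4] point out that this gives no guarantee for general graphs, and they estimate the diagonal by sampling, as does [5]. These works do not analyse GMRES. Our lower bounds do not apply to sampling methods.

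For general matrices it is well known that GMRES can behave badly. Greenbaum, Pták and Strakoš [7] realize any nonincreasing convergence curve with any spectrum. Vecharynski and Langou [9], and Duintjer Tebbens and Meurant [10], prescribe finitely many cycles of the restarted method. Embree [8] exhibits small systems on which restarted GMRES is drawn to a stagnating residual, and we take from that work the view of restarts as a dynamical system.

In those constructions the matrix and the right-hand side are chosen freely. Here the right-hand side is $\mathbf 1$, the matrix comes from an unweighted graph of bounded degree, and the failure lasts for all cycles. By Theorem 1, a small $c$ makes $\kappa_\infty(F)$ in our examples arbitrarily close to one.

## 6. Conclusions and future work

The SimRank diagonal system is well conditioned in the maximum norm, whereas GMRES minimizes the Euclidean norm. When $c^2\Delta>1$, this difference can prevent restarted GMRES from converging. The iteration of Theorem 2 avoids the problem, stores a constant number of vectors and tolerates inexact products.

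Our examples are asymptotic and very large, and they do not describe the behaviour on typical graphs. In particular, part 3 of Theorem 3 rules out such examples among undirected graphs of bounded degree, which is consistent with the experiments on meshes in [1].

Several questions remain open: the case $c^2\Delta=1$, the exact leading constant for a fixed $\Delta$, undirected graphs with unbounded degrees, and other initial guesses.
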